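# Convexifying the rank function on a subspace of matrices: exactness of the nuclear norm and total unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract** On the spectral unit ball, the convex hull of the rank function is the nuclear norm. We ask for which linear subspaces of matrices this remains true. For a real subspace containing a partial isometry of maximal rank, it holds if and only if the subspace is *unimodular*: each of its matrices lies in a simultaneously diagonalizable subspace of it whose diagonals form the kernel of a totally unimodular matrix. For arbitrary real subspaces, the equivalence has a single kind of obstruction, a restriction in which all matrices have singular values of the form $x+y,x,y$. This obstruction does occur. As applications, we show that the singular values of an irreducible unimodular subspace follow one of six patterns, and we answer the question for all complex subspaces.

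**Keywords** Rank of a matrix · Nuclear norm · Convex hull of a function · Structured matrices · Total unimodularity

## 1 Introduction

Rank minimization is often posed over matrices with a linear structure, such as Hankel matrices or matrices with prescribed zeros. The rank is then replaced by the nuclear norm, on the grounds that the latter is its convex hull (see [4], for instance). That hull, however, is computed before the structure is imposed. We study the structures for which it is still the right one. Our notation is as follows.

- $\mathcal M_{m,n}(\mathbb R)$ is the space of real $m\times n$ matrices, with $\langle M,M'\rangle=\operatorname{tr}(M^TM')$, and $p=\min(m,n)$.
- $\|M\|_{sp}$ is the largest singular value of $M$, and $\|M\|_*$ is the sum of its singular values. A *partial isometry* has all its singular values in $\{0,1\}$.
- $S_k^r=\{M \mid \operatorname{rank}M\le k,\ \|M\|_{sp}\le r\}$, for $r>0$.
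- A subspace $\Lambda\subset\mathbb R^p$ is *regular* if it is the kernel (equivalently, the row space) of a totally unimodular matrix. This holds if and only if each nonzero vector of minimal support in $\Lambda$ is a multiple of a $\{0,\pm1\}$-vector [17]. Such a $\Lambda$ is spanned by $\{0,\pm1\}$-vectors. By the Hoffman–Kruskal theorem, it meets every box with integer bounds in a polytope with integer vertices [15, Chap. 19].

Hiriart-Urruty and Le [9] proved that

$$\operatorname{co}S_k^r=\{M\mid \|M\|_{sp}\le r,\ \|M\|_*\le rk\}, \tag{1}$$

and went on to recover Fazel's theorem [3] on the convex hull of the rank. Their proof has two ingredients: a singular value decomposition and a polytope with integer vertices.

For a linear subspace $L\subset\mathcal M_{m,n}(\mathbb R)$, put

$$\operatorname{rank}_r^L(M)=\begin{cases}\operatorname{rank}M&\text{if }M\in L\text{ and }\|M\|_{sp}\le r,\\ +\infty&\text{otherwise.}\end{cases}$$

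We call $L$ **exact** if $\operatorname{co}(\operatorname{rank}_r^L)=\frac1r\|\cdot\|_*$ on the domain of $\operatorname{rank}_r^L$. Equivalently, for every $C$, the functions $\langle C,M\rangle+\operatorname{rank}M$ and $\langle C,M\rangle+\frac1r\|M\|_*$ have the same minimum on this domain. The property does not depend on $r$, so we take $r=1$.

Our main result is a converse to the method of [9]: apart from one kind of obstruction, exactness forces both ingredients to be present. Section 3 lists the resulting patterns of singular values. Section 4 treats formula (1) and complex subspaces.

## 2 The main result

A *regular section* of $L$ is a subspace of $L$ of the form

$$\{U\operatorname{diag}_{m,n}(x)V^T\mid x\in\Lambda\},$$

with $U,V$ orthogonal and $\Lambda$ regular. We call $L$ **unimodular** if it is the union of its regular sections.

For $M\in L$, the *restriction* $L_M$ consists of the matrices of $L$ whose column and row spaces lie in those of $M$.

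A subspace is **exceptional** if it is exact but not unimodular and, for some integer $l\ge1$, the singular values of each of its matrices are

$$x+y,\quad x,\quad y\qquad(x,y\ge0), \tag{2}$$

each repeated $l$ times, followed by zeros.

**Theorem 1** *Let $L$ be a linear subspace of $\mathcal M_{m,n}(\mathbb R)$.*

(i) *If $L$ is unimodular, then it is exact.*

(ii) *If $L$ is exact and contains a partial isometry whose rank is maximal in $L$, then it is unimodular.*

(iii) *In general, an exact $L$ is unimodular if and only if none of its restrictions is exceptional.*

*Proof* We replace each $M$ by $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. This keeps the spectral norm and doubles the rank and the nuclear norm. Partial isometries become *tripotents*, that is, symmetric matrices $T$ with $T^3=T$.

The new matrices anticommute with $J=\operatorname{diag}(I_m,-I_n)$. For a commuting family of them, $J$ exchanges opposite joint eigenspaces, and this gives a simultaneous diagonalization $U\operatorname{diag}(x)V^T$ of the original family. Regular sections thus become the commutative subspaces whose eigenvalue vectors $(x,-x,0)$ form a regular subspace. We work with symmetric matrices for the rest of the proof.

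Say that $Y$ is *conformal to* $X$ if the positive and negative spectral subspaces of $Y$ lie in the corresponding ones of $X$. This relation is transitive, and it is equivalent to $\langle\operatorname{sgn}X,Y\rangle=\|Y\|_*$.

**Lemma 1** *$L$ is exact if and only if every $X\in L$ with $\|X\|_{sp}\le1$ is a convex combination of tripotents of $L$ conformal to $X$. In particular, restrictions of exact subspaces are exact.*

*Proof* The function $\operatorname{rank}_1^L$ is lower semicontinuous with compact domain. So its convex hull at $X$ is attained by a convex combination $X=\sum\alpha_jX_j$ with $\alpha_j>0$, and

$$\sum\alpha_j\operatorname{rank}X_j\ \ge\ \sum\alpha_j\|X_j\|_*\ \ge\ \sum\alpha_j\langle\operatorname{sgn}X,X_j\rangle=\|X\|_*.$$

Equality holds throughout exactly when the $X_j$ are tripotents conformal to $X$. □

**Proof of (i).** Let $X$ lie in a regular section, with eigenvalue vector $x\in\Lambda$ and $\|x\|_\infty\le1$. Then $x$ is a convex combination of integer points of $\Lambda\cap\prod_i\operatorname{co}\{0,\operatorname{sgn}x_i\}$, and Lemma 1 applies.

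**Tools for the converse.** The tripotents in Lemma 1 need not commute, and this is the main difficulty. Call $X\in L$ *split* if it is a linear combination of pairwise commuting tripotents of $L$. Elements of regular sections are split.

For a symmetric $Z$ with eigenprojections $P_i$, set

$$\Pi_ZY=\sum_iP_iYP_i,\qquad D_ZY=Y-\Pi_ZY.$$

These are orthogonal projections, and $D_ZY=0$ means that $Y$ commutes with $Z$. For $X$ near $Z$, let $\varphi_Z(X)$ be obtained by replacing each eigenvalue of $X$ by the nearest eigenvalue of $Z$. By the divided difference formula [1, Sect. V.3], $\varphi_Z$ is differentiable at $Z$ with derivative $D_Z$.

**Lemma 2** *The set of split elements is closed, and so is the union of the regular sections. If the $X_k$ are split and $(X_k-Z)/\varepsilon_k\to Y$ with $\varepsilon_k\downarrow0$, then $\varphi_Z(X_k)\in L$ for large $k$, and*

$$(\varphi_Z(X_k)-Z)/\varepsilon_k\to D_ZY.$$

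*In particular, $D_ZY\in L$.*

*Proof* Let split elements $X_k$ converge to $Z$. Write $X_k=O_k\operatorname{diag}(x_k)O_k^T$, where $O_k$ is orthogonal, $x_k\in\Lambda_k$, the space $\Lambda_k$ is spanned by $\{0,\pm1\}$-vectors, and $O_k\operatorname{diag}(\Lambda_k)O_k^T\subset L$.

There are finitely many such spaces. Any subsequence therefore has a further one along which $\Lambda_k=\Lambda$, $O_k\to O$ and $x_k\to x$. Then $Z\in O\operatorname{diag}(\Lambda)O^T\subset L$, and eventually $\varphi_Z(X_k)=O_k\operatorname{diag}(x)O_k^T\in L$. The same argument applies with regular $\Lambda_k$. The limit follows by differentiation. □

A matrix is *tangent* to a set $\mathcal C$ at $T$ if it is a limit of quotients $(T_k-T)/\varepsilon_k$ with $T_k\in\mathcal C$ and $\varepsilon_k\downarrow0$. An element of a subspace is *generic* if its number of distinct eigenvalues is maximal in that subspace. Generic elements form a dense open set.

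**Lemma 3** *Let $\mathcal V\subset L$ be a subspace and $\mathcal C\subset\mathcal V$ a nonempty compact set of tripotents. Assume that*

$$D_TY\text{ is tangent to }\mathcal C\text{ at }T\quad\text{for all }T\in\mathcal C,\ Y\in\mathcal V. \tag{3}$$

*Let $X$ be generic in $\mathcal V$, with centralizer $\mathcal A=\{Y\in\mathcal V\mid XY=YX\}$.*

(a) *For $Y\in\mathcal V$, every maximizer of $\langle Y,\cdot\rangle$ on $\mathcal C$ commutes with $Y$.*

(b) *$\mathcal A$ is commutative, and for $Y\in\mathcal A$ some maximizer lies in $\mathcal A$.*

(c) *If $\mathcal C$ spans $\mathcal V$, then $\mathcal C\cap\mathcal A$ spans $\mathcal A$, and all elements of $\mathcal V$ are split.*

*Proof* At a maximizer $T$, condition (3) gives $\langle D_TY,D_TY\rangle=\langle Y,D_TY\rangle\le0$. This is (a).

Each $Y\in\mathcal A$ is scalar on the eigenspaces of $X$, since otherwise $X+\varepsilon Y$ would have more distinct eigenvalues. So $\mathcal A$ is commutative. The elements of $\mathcal A$ with the same eigenspaces as $X$ are dense in $\mathcal A$, and their maximizers lie in $\mathcal A$ by (a). Compactness gives (b).

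If $Y\in\mathcal A$ is orthogonal to $\mathcal C\cap\mathcal A$, then (b) applied to $\pm Y$ shows that $Y$ is orthogonal to $\mathcal C$. When $\mathcal C$ spans $\mathcal V$, this forces $Y=0$. Generic elements are then split, and Lemma 2 completes (c). □

**Lemma 4** *Suppose that $L$ is exact and all its elements are split. Then the centralizer in $L$ of each generic element is a regular section, and $L$ is unimodular.*

*Proof* Let $\mathcal A$ be such a centralizer and let $Y\in\mathcal A$. By Lemma 1, the maximum of $\langle Y,Z\rangle-\|Z\|_*$ on the spectral unit ball of $L$ is attained at a tripotent. By Lemma 2, the tripotents of $L$ of any given rank satisfy (3). Lemma 3(b) thus provides a maximizing tripotent in $\mathcal A$.

It follows that the rank and the nuclear norm, restricted to the unit ball of $\mathcal A$, have the same conjugate. So $\mathcal A$ is exact. Apply Lemma 1 to an element of $\mathcal A$ whose eigenvalue vector has minimal support: it must be a multiple of a tripotent. Hence $\mathcal A$ is a regular section, and we conclude by density and Lemma 2. □

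**Proof of (ii).** Let $\rho$ be the maximal rank in $L$, and let $\mathcal C$ be the set of tripotents of $L$ of rank $\rho$.

If $X\in L$ is close to $T\in\mathcal C$, then $X$ has rank $\rho$ and $\|X\|_*/\|X\|_{sp}>\rho-1$. The decomposition of $X/\|X\|_{sp}$ in Lemma 1 must use a tripotent of rank $\rho$. Being conformal to $X$, this tripotent is $\operatorname{sgn}X=\varphi_T(X)$. Thus $\varphi_T(X)\in\mathcal C$, which gives (3) with $\mathcal V=L$.

Now take $Y\in L$ with $\|Y\|_{sp}<1$. By Lemma 3(a), it commutes with some $T\in\mathcal C$. Since $\operatorname{rank}(T+Y)\le\rho$, the matrix $Y$ vanishes on $\ker T$, and $\operatorname{sgn}(T+Y)=T$. Lemma 1 gives $(T+Y)/2=\sum\alpha_jT_j$ with the $T_j$ conformal to $T$. Then

$$Y=\sum\alpha_j(2T_j-T),\qquad 2T_j-T\in\mathcal C.$$

So $\mathcal C$ spans $L$, and Lemmas 3(c) and 4 apply.

**Proof of (iii).** The vectors of a regular subspace that vanish on given coordinates form a regular subspace. Hence restrictions of unimodular subspaces are unimodular.

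Conversely, let $L$ be exact and not unimodular. Since $X\in L_X$ for all $X$, some restriction $L_X$ is not unimodular. Choose one with $\operatorname{rank}X$ minimal, regard it as acting on the range of $X$, and rename it $L$. All singular elements of $L$ are now split. By Lemmas 2 and 4, the non-split elements form a nonempty open set. We show that $L$ is exceptional.

Fix any non-split $X$. It is invertible. Put

$$S=\operatorname{sgn}X,\qquad \mathcal V=\{Y\in L\mid SY=YS\},\qquad \mathcal F=\{Y\in\mathcal V\mid SY\succeq0\}.$$

The cone $\mathcal F$ has $X$ in its interior relative to $\mathcal V$, and its boundary consists of its singular elements. By Lemma 1, $\mathcal F$ is generated by the set $\mathcal C$ of its tripotents. For $T\in\mathcal C$ and $Y\in\mathcal V$, the matrix $D_TY$ commutes with $S$, so it lies in $\mathcal V$ as soon as it lies in $L$. Call $T\in\mathcal C$ *defective* if $D_T\mathcal V\not\subset\mathcal V$.

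*Step 1: a defective tripotent exists.* Let $T\in\mathcal C$ be singular. For $Y\in\mathcal V$, write $Y_0$ for the compression of $SY$ to $\ker T$. Note that $X_0\succ0$. We claim that

$$Y_0\succeq0\text{ and }Y_0\text{ singular}\quad\Longrightarrow\quad D_TY\text{ is tangent to }\mathcal C\text{ at }T. \tag{4}$$

Indeed, for $\delta>0$ and small $\varepsilon>0$, the point $T+\varepsilon(Y+\delta X)$ lies in $\mathcal F$ and the point $T+\varepsilon(Y-\delta X)$ does not. So there are boundary points $X_k$ with $(X_k-T)/\varepsilon_k\to Y$. They are singular, hence split. The tripotents $\varphi_T(X_k)\in L$ of Lemma 2 are conformal to $X_k$, so they lie in $\mathcal C$. This proves (4).

If $T$ is singular and not defective, we may apply (4) to $D_TY$, whose compression is zero. Thus (3) holds at $T$. If $T$ is invertible, then $T=S$ and (3) is trivial. As $X$ is not split, Lemma 3(c) shows that some $T\in\mathcal C$ is defective.

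*Step 2: the centralizer of a defective $T$ in $\mathcal V$ is $\mathbb RT$.* A defective $T$ is singular and nonzero. If the space $\{Y_0\mid Y\in\mathcal V\}$ had dimension at least two, it would be spanned by the boundary of its positive semidefinite cone. Then (4) would give $D_T\mathcal V\subset\mathcal V$. So this space is $\mathbb RX_0$, and

$$D_TY\in\mathcal V\iff Y_0=0\qquad(Y\in\mathcal V). \tag{5}$$

Suppose that $T_1\in L$ is a tripotent conformal to $T$, other than $0$ and $T$. Then $T_1$ and $T_2=T-T_1$ are commuting elements of $\mathcal C$. Each has a nonzero singular compression to the kernel of the other, so neither is defective. Hence $Y=\Pi_{T_1}\Pi_{T_2}X$ lies in $\mathcal V$. It commutes with $T$ and satisfies $SY\succ0$, contrary to (5). So there is no such $T_1$.

Now let $Y\in\mathcal V$ commute with $T$. By (5) it vanishes on $\ker T$, so $\operatorname{sgn}(T+\varepsilon Y)=T$ for small $\varepsilon$. Lemma 1 and the preceding paragraph give $Y\in\mathbb RT$.

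*Step 3: $X$ is a combination of two tripotents.* Fix a defective $T$. We find $T'\in\mathcal C$ such that

$$X=aT+bT',\qquad a,b>0,\qquad\|X\|_{sp}=a+b, \tag{6}$$

and such that $T'$ is defective or has the same rank as $T$.

Suppose first that $\dim\mathcal V=2$. The extreme rays of $\mathcal F$ are generated by $T$ and another tripotent $T'$. An interior tripotent would equal $S$, which Step 2 excludes. So $\mathcal C=\{0,T,T'\}$, and Lemma 1 gives (6). The matrix $\Pi_{T'}X$ is invertible and commutes with $T'$. It is not in $\mathcal V$, since $\mathcal V$ is not commutative. Thus $T'$ is defective.

Suppose now that $\dim\mathcal V\ge3$. Each boundary point $Z$ of $\mathcal F$ near $T$ is a multiple of $\varphi_T(Z)$. Otherwise, a sequence of planes $\operatorname{span}\{Z,\varphi_T(Z)\}\subset\mathcal V$ would converge to a plane commuting with $T$, contrary to Step 2. Set

$$\ell(Y)=\frac{\operatorname{tr}(SY)}{\operatorname{rank}T},\qquad G(Y)=Y^2-\ell(Y)SY.$$

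The quadratic map $G$ vanishes on a neighbourhood of $T$ in $\partial\mathcal F$, and $G(X)\ne0$.

Coprime polynomials have a common zero set of codimension at least two. So the greatest common divisor $g$ of the entries of $G$ vanishes on that neighbourhood. If $g$ were linear, the neighbourhood would be open in a hyperplane. Its points near $T$ would then have the same range as $T$ and so be proportional to $T$, which is impossible in dimension at least two. Hence $g$ is quadratic, and $G(Y)=g(Y)B$ for a constant matrix $B$. This matrix commutes with every $Y\in\mathcal V$, because $G(Y)$ does.

The map $t\mapsto G(X-tT)$ is affine, and its slope has compression $X_0\ne0$ to $\ker T$. So $g(X-aT)=0$ for some $a$. This means that $S(X-aT)=bQ$, where $Q$ is an orthogonal projection of the same rank as $T$. Since $SX\succ0$ while $ST$ and $Q$ are singular, we have $a,b>0$. Put $T'=SQ$.

For nonzero $R\in\mathcal C$ we have $(1-\ell(R))SR=g(R)B$. If $\ell(R)\ne1$, then $R$ commutes with $T$, so $R=T$, although $\ell(T)=1$. Thus $\ell=1$ on $\mathcal C\setminus\{0\}$. Lemma 1 gives $\|X\|_{sp}\ge\ell(X)=a+b$, which completes (6).

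*Step 4: the singular values.* Let $P=ST$ and $Q=ST'$. These projections do not commute, since $X$ is not split, and they have no common kernel. By the two subspaces theorem [6], the space is the orthogonal sum of:

- three subspaces, of dimensions $d_{11},d_{10},d_{01}$, on which $(P,Q)$ equals $(1,1)$, $(1,0)$, $(0,1)$ respectively;
- $l\ge1$ planes, on which $P$ and $Q$ project onto lines making angles $\theta_j\in(0,\pi/2)$.

The singular values of $X$ are the eigenvalues of $aP+bQ$. On each plane, two of them add up to $a+b=\|X\|_{sp}$. Call a singular value $\sigma<\|X\|_{sp}$ *unpaired* if $\|X\|_{sp}-\sigma$ is not a singular value. Only $a$ or $b$ can be unpaired, and they cannot be two distinct unpaired values. Since $X$ was an arbitrary non-split element,

$$\text{a non-split element has at most one unpaired singular value.} \tag{7}$$

Consider $X_t=T-tT'$. By (5) and (6), $D_TT'\notin L$. Lemma 2 then shows that $X_t$ is non-split for all small $t>0$. Its singular values are $1-t$, $1$ and $t$, with multiplicities $d_{11},d_{10},d_{01}$, together with

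$$\nu_j^\pm(t)=\tfrac12\Big(\sqrt{(1-t)^2+4t\sin^2\theta_j}\ \pm(1-t)\Big),\qquad j=1,\dots,l.$$

The largest is $1$ if $d_{10}>0$. Otherwise it is the $\nu_j^+$ with the largest angle.

Radicals belonging to distinct angles have distinct branch points $e^{\pm2i\theta_j}$, so they are linearly independent modulo polynomials. They occur above only with positive coefficients. Suppose that some $\nu_j^+$ is not the largest singular value. Then no relation $\nu_j^\pm(t)+\sigma(t)=\|X_t\|_{sp}$, with $\sigma$ in our list, holds identically. For a suitable small $t$, both $\nu_j^+$ and $\nu_j^-$ are unpaired, contrary to (7).

Hence $d_{10}=0$ and all the angles are equal. We also get $d_{01}=0$, either from $\operatorname{rank}T'=\operatorname{rank}T$ or by exchanging $T$ and $T'$.

It follows that, for every non-split element $Z$ and $0<\sigma<\|Z\|_{sp}$, the numbers $\sigma$ and $\|Z\|_{sp}-\sigma$ have equal multiplicities as singular values. For $Z=X_t$ we have $\nu_j^+-\nu_j^-=1-t$, so $d_{11}=l$. The space therefore has dimension $3l$, and every non-split element has the singular values (2).

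To finish, we use the following observation.

(∗) *If the eigenvalue vectors of a nonempty open subset of $L$ lie in a permutation-invariant finite union of subspaces, then so do those of all of $L$.*

Indeed, such a union is the zero set of a symmetric polynomial, and a symmetric polynomial in the eigenvalues is a polynomial in the matrix. So (2) holds throughout $L$. Returning to rectangular matrices halves the multiplicities. □

**Remarks**

1. *Exceptional subspaces exist.* Let $L$ be any hyperplane $\{\langle A,X\rangle=0\}$ in the space of traceless symmetric $3\times3$ matrices. Its singular values have the form (2), and its singular elements are multiples of tripotents. Up to sign, an invertible element of norm one lies in a disc
$$\{H-vv^T\mid H\succeq0,\ \operatorname{tr}H=1,\ Hv=0\},\qquad\|v\|=1,$$
whose boundary consists of tripotents conformal to it. The hyperplane contains a chord through that element, so $L$ is exact. This chord argument is the simplest case of the face counting in [12, 14].

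   On the other hand, $\langle A,X^2\rangle$ is not identically zero on $L$: diagonalize $A$ and take $X$ off-diagonal. So almost every $X\in L$ has centralizer $\mathbb RX$ in $L$, and $L$ is not unimodular.

2. *Usual structures.* If a unimodular $L$ contains $uv^T$, with $u,v$ unit vectors, Lemma 2 shows that $L$ is stable under $M\mapsto(I-uu^T)M(I-vv^T)$. Hankel spaces, Toeplitz spaces and spaces with prescribed zeros all contain a partial permutation matrix of maximal rank, so (ii) applies to them.

   Taking $u=e_1$ and $v=e_1$ shows that the Hankel matrices, and hence the Toeplitz matrices, are not exact when $p\ge2$ and $\max(m,n)\ge3$. Taking $u=e_i$ and $v=(e_j+e_k)/\sqrt2$ shows that a zero pattern is exact only if its free positions form rectangles with disjoint rows and columns.

3. *Earlier work.* For diagonal matrices, Theorem 1 reduces to the results of Tutte and Hoffman–Kruskal recalled in Sect. 1. Part (i) is the argument of [9], in the spirit of Lewis' transfer principle [11]. The new content is in (ii) and (iii), where neither a diagonalization nor a group action is assumed. Obtaining commutation from a maximum, as in Lemma 3(a), is Hunt's device [10].

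   Li and Xie [12] characterize when convexifying a rank-constrained set commutes with imposing *every* system of a given number of linear constraints. Hildebrand [8] studies sections of the semidefinite cone that are generated by rank-one matrices. Our question concerns one given subspace, of any codimension, and all ranks at once.

4. *What remains open.* We do not determine how an exceptional restriction can sit inside a larger exact subspace. For real subspaces having such a restriction, Theorem 1 therefore gives no criterion of exactness.

## 3 A first application: the singular values of an irreducible unimodular subspace

Call $L$ *irreducible* if no fixed orthogonal $U,V$ make $U^TLV$ block diagonal with two nonzero blocks. Every regular subspace is realized by diagonal matrices, but very few are realized by irreducible subspaces.

### 3.1 Unimodular systems and reflections

A finite set $\Omega=-\Omega$ of nonzero vectors is a *unimodular system* if all bases of its span chosen from $\Omega$ have the same determinant up to sign. Each of them is then a basis of the lattice $\mathbb Z\Omega$. A subspace is regular exactly when its nonzero coordinate forms and their opposites form such a system, and symmetric subsets of unimodular systems are unimodular [2].

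We use the following systems of linear forms, each taken with both signs.

| Type | Forms | Conditions |
|---|---|---|
| I | $x_i$ | $1\le i\le s$ |
| II | $x_i$ | $1\le i\le s$, $s\ge3$, $\sum x_i=0$ |
| III | $x_i-x_j$ | $1\le i<j\le s$ |
| IV | $x_i+y_j$ | $1\le i\le s$, $1\le j\le s'$ |
| V | $x_i+y_j$ | $1\le i,j\le3$, $\sum x_i+\sum y_j=0$ |
| VI | $x_i+x_j$ | $1\le i<j\le5$ |

All six are unimodular. Types I–IV come from incidence matrices of directed graphs. The arrays of type V are those whose six sums along permutations vanish. Each cell lies in one even and one odd permutation, so these arrays form the kernel of the incidence matrix of $K_{3,3}$. In type VI, a basis is a connected graph on five vertices with exactly one cycle, which is odd, and its determinant is $\pm2$.

We also recall the classification of minuscule weights [5]. In the span of an irreducible crystallographic root system, let $w\ne0$ satisfy $\langle w,\alpha^\vee\rangle\in\{0,\pm1\}$ for all roots $\alpha$. Then the Weyl orbit of $w$ is the vertex set of one of the following centred polytopes:

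- a hypersimplex $\Delta(s,k)$, given by the $0$–$1$ vectors of length $s$ with $k$ ones;
- a cube, a cross-polytope or a half-cube;
- one of two polytopes with $27$ and $56$ vertices. Each contains the vertices of a five-dimensional half-cube in a hyperplane missing its centre.

**Lemma 5** *Let $\Omega=\mathcal O\cup-\mathcal O$ be a unimodular system spanning a Euclidean space, where $\mathcal O$ is an orbit of a finite reflection group. Then $\Omega$ is linearly isomorphic to one of the types I–VI.*

*Proof* The primitive vectors of $\mathbb Z\Omega$ normal to the mirrors form a crystallographic root system.

Suppose first that a reflection sends some $w\in\mathcal O$ to $-w$. Then $\mathcal O$ consists of the roots of one length in an irreducible component. It is therefore a root system of type $A_1^d$ or $A_d$, or it contains $D_4$. The first two are types I and III. The last is impossible, because four orthogonal roots of $D_4$ generate a sublattice of index two.

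Otherwise, whenever a reflection moves $w$ to $w'$, these two vectors extend to a lattice basis. So $w-w'$ is primitive, and $\langle w,\alpha^\vee\rangle\in\{0,\pm1\}$ for all roots. Hence $\mathcal O$ is a product of minuscule orbits, translated by a fixed vector $c$ orthogonal to them. We count squares and cubes as products of segments.

If the affine hull of a subset of $\Omega$ misses $0$, all simplices of maximal dimension with vertices in that subset have the same volume. This excludes four configurations from such a position:

- the three-dimensional cube, with determinants $1$ and $2$;
- $\Delta(6,2)$, where two disjoint triangles give $4$ instead of $2$;
- the five-dimensional half-cube, where $0$ and the vectors of weight four give $4$ instead of $2$;
- the product of an octahedron and a segment, where $(\pm e_1,0)$, $(\pm e_2,1)$, $(e_3,0)$ give $4$ instead of $2$.

The only possible factors are thus simplices, cross-polytopes of dimension at least three, $\Delta(5,2)$, $\Delta(6,2)$, $\Delta(6,3)$ and the five-dimensional half-cube. With no factor we get type I.

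*Three or more factors.* Some face is a three-dimensional cube. It must be the whole polytope, with $c=0$. This is type II with $s=4$.

*Two factors, not both simplices.* One factor contains an octahedron, which can be chosen in a proper face unless that factor is a cross-polytope. Its product with an edge of the other factor must have $0$ in its affine hull. So $c=0$, and the factors are a cross-polytope and a segment. The forms $x_i\pm y$ are of type IV with $s'=2$.

*Two simplices.* If $c\ne0$ we get type IV. If $c=0$ we get the $s\times s'$ arrays $(x_i+y_j)$ with total sum zero. The choice $x=se_1$, $y=-s'e_1$ gives an array of minimal support with entries $s$ and $-s'$, so $s=s'$. For $s\ge4$, the choice $x=e_1+e_2-e_3$, $y=-e_1$ gives an array of minimal support with entries $1$ and $-2$. The remaining cases $s=2$ and $s=3$ are types I and V.

*One factor, $c\ne0$.* A simplex, a cross-polytope and $\Delta(5,2)$ give types I, IV and VI. The other factors are excluded, since $\Delta(6,3)$ contains a three-dimensional cube.

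*One factor, $c=0$.* Simplices and cross-polytopes give types I and II. The factor $\Delta(6,3)$ gives type VI, in the variables $x_i+x_6/2$. For the half-cube, $\Omega$ is a five-dimensional cube, which has an excluded face. For $\Delta(5,2)$ and $\Delta(6,2)$, take $x=(1,1,-1,-1,0)$ and $x=(1,1,1,1,-1,-3)$ respectively. The vectors $(x_i+x_j)$ have minimal support and nonzero entries of different moduli, so these cases do not occur. □

### 3.2 The explicit list

**Theorem 2** *Let $L\ne\{0\}$ be irreducible and unimodular. There are a type among I–VI and an integer $\mu\ge1$ with the following property. For every $M\in L$, the singular values of $M$ are the absolute values of the forms of that type at some point, each repeated $\mu$ times, followed by zeros. Every type occurs.*

*Proof* We again use symmetric matrices. By Lemma 2, $\Pi_ZL\subset L$ for every $Z\in L$. For generic $X$, the centralizer $\mathcal A_X=\Pi_XL$ is a regular section by Lemma 4. It depends continuously on $X$, and there are finitely many regular subspaces. So its space $\Lambda$ of eigenvalue vectors is locally constant. By (∗),

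$$\text{every eigenvalue vector of }L\text{ lies in a permuted copy of }\Lambda. \tag{8}$$

Irreducibility has not been used so far.

Fix a generic $X$ and write $\mathcal A=\mathcal A_X$. The eigenvalues are linear forms $w$ on $\mathcal A$, with eigenprojections $P_w$. The nonzero forms make up a unimodular system $\Omega$. Let $W$ be the group generated by the orthogonal reflections that permute $\Omega$ and preserve multiplicities. By (8) and Lemma 5, it suffices to show that $\pm W$ is transitive on $\Omega$.

**Linked forms lie in one orbit.** Suppose that $v,w\in\Omega$, $v\ne\pm w$, and $P_vY'P_w\ne0$ for some $Y'\in L$. Let $\mathcal H=\ker(v-w)\subset\mathcal A$, with unit normal $N\in\mathcal A$. Choose $Z$ generic in $\mathcal H$, and put

$$\mathcal K=\{Y\in L\mid YZ=ZY,\ Y\perp\mathcal H\}.$$

All elements of $\mathcal K$ commute with $\mathcal H$. This space contains $N$ and the nonzero matrix $\Pi_ZY'-\Pi_XY'$, which is orthogonal to $\mathcal A$. Its unit sphere is therefore connected.

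Write $X=H_0+\gamma N$ with $H_0\in\mathcal H$. For a unit $Y\in\mathcal K$ near $N$, the element $X'=H_0+\gamma Y$ is generic, and $\mathcal A_{X'}=\mathcal H\oplus\mathbb RY$ by a dimension count. The map $\mathcal A\to\mathcal A_{X'}$ that preserves eigenvalue vectors is an isometry close to the identity. It fixes each element of $\mathcal H$, by continuity and finiteness of its spectrum. It therefore sends $N$ to $Y$.

Thus $H+Y$ and $H+N$ have the same spectrum for all $H\in\mathcal H$. By analyticity this holds on the whole sphere, in particular for $Y=-N$. The reflection in $\mathcal H$ therefore belongs to $W$. It acts nontrivially on the line through $v$ and $w$, which by unimodularity contains no third point of $\Omega$. So it exchanges $v$ and $w$.

**There is only one orbit.** Let $\Omega_1$ be an orbit of $\pm W$, and suppose that $\Omega_2=\Omega\setminus\Omega_1$ is nonempty. Let $P^{(1)},P^{(2)}$ be the corresponding sums of eigenprojections. We have shown that $P^{(1)}YP^{(2)}=0$ for all $Y\in L$. This remains true when $X$ moves slightly, since $\Lambda$ does not change. Differentiating in a direction $Y'\in L$ gives

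$$\frac{P_vY'P_0YP_w}{v(X)}+\frac{P_vYP_0Y'P_w}{w(X)}=0\qquad(v\in\Omega_1,\ w\in\Omega_2).$$

Exchange $Y$ and $Y'$, and use $v(X)^2\ne w(X)^2$. This yields $P_vYP_0Y'P_w=0$. Also $P_0YP_0=0$, because $\Pi_XY\in\mathcal A$.

Consequently, the ranges of $P^{(1)}$ and of all the $P_0YP^{(1)}$ span a subspace that is invariant under $L$ and $J$ and is annihilated by $P^{(2)}$. This contradicts irreducibility.

**Every type occurs.** Let $X,Y$ range over the real symmetric matrices of the appropriate sizes, and consider:

- I: the matrices $X$;
- II: the matrices $X$ with $\operatorname{tr}X=0$;
- III: the maps $K\mapsto XK-KX$, from skew-symmetric to symmetric matrices;
- IV: the Kronecker sums $X\otimes I+I\otimes Y$;
- V: the same, with $X,Y$ of size three and $\operatorname{tr}X+\operatorname{tr}Y=0$;
- VI: the maps $K\mapsto XK+KX$ on skew-symmetric $5\times5$ matrices.

Diagonalizing $X$ and $Y$ produces a regular section of the stated type, with $\mu=1$. A block decomposition would partition the forms. By continuity, the partition would be invariant under rotations of $X$ and $Y$, and these permute the forms transitively. So the six subspaces are irreducible. □

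**Remarks**

1. Types I–IV are graphic matroids, type V is the dual of the matroid of $K_{3,3}$, and type VI is $R_{10}$. All three kinds of building blocks in Seymour's decomposition theorem [16] thus appear.

2. Blocks can be coupled. Attach a symmetric matrix variable $X_u$ to each vertex of a graph. The block diagonal matrices with one block $X_u\otimes I-I\otimes X_v$ for each edge $uv$ form a unimodular subspace, because their eigenvalues are differences along the edges of a larger graph. The sum of the nuclear norms of these Sylvester operators is therefore the convex hull of the sum of their ranks, on the set where all have spectral norm at most one.

## 4 A further step: sets of bounded rank, and complex subspaces

In the next two situations the exceptional case can be ruled out, and type I alone remains.

**Theorem 3** *For an exact subspace $L\subset\mathcal M_{m,n}(\mathbb R)$, the following are equivalent:*

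(a) $\operatorname{co}(L\cap S_k^r)=\{M\in L\mid\|M\|_{sp}\le r,\ \|M\|_*\le rk\}$ *for all $k$;*

(b) *this equality holds for $k=1$;*

(c) *each $M\in L$ has a singular value decomposition whose rank-one terms belong to $L$.*

*Proof* Take $r=1$. The implication (c) ⇒ (a) is the proof of (1) in [9]: a vector of $[0,1]^p$ with sum at most $k$ is a convex combination of $0$–$1$ vectors with at most $k$ ones, supported within its own support. Clearly (a) ⇒ (b).

Assume (b), and let $0\ne M\in L$. Then $M/\|M\|_*$ is a convex combination of elements of $L\cap S_1^1$. As in Lemma 1, these are rank-one partial isometries conformal to $M$, so they lie in $L_M$. An exceptional subspace contains no matrix of rank one. Hence $L$ is unimodular by Theorem 1.

The rank-one partial isometries of $L$ span $L$, and they satisfy (3) by Lemma 2. By Lemma 3(c), each generic element lies in a section spanned by rank-one matrices. The compactness argument of Lemma 2 extends this to all of $L$, which gives (c). □

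Exactness is defined in the same way for complex matrices.

**Theorem 4** *A complex-linear subspace $L\subset\mathcal M_{m,n}(\mathbb C)$ is exact if and only if $MM^*M\in L$ for all $M\in L$.*

*Proof* View complex matrices as real matrices of twice the size. This does not affect exactness, and restrictions remain complex-linear. Write $M=\sum\sigma_jU_j$, with distinct $\sigma_j>0$ and mutually orthogonal partial isometries $U_j$.

If $L$ is stable under $M\mapsto MM^*M$, it contains the matrices $\sum\sigma_j^{3^k}U_j$ for all $k\ge0$, and hence each $U_j$. So $L$ is unimodular, and therefore exact.

Conversely, let $L$ be exact. If it is not unimodular, the proof of Theorem 1(iii) gives partial isometries $T,T'$ in an exceptional restriction, with $d_{10}=d_{01}=0$, $d_{11}=l$ and a single angle $\theta$. The nonzero singular values of $T-iT'$ are then $\sqrt2,\sigma_+,\sigma_-$, with equal multiplicities, where

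$$(\sigma_+\pm\sigma_-)^2=2\pm2\sin^2\theta.$$

None of the three is the sum of the other two, contrary to (2). So $L$ is unimodular.

Let $M$ be generic. Its section is $\mathcal A=\{\sum w_j(x)U_j\mid x\in\mathbb R^d\}$, where $d=\dim\mathcal A$ and the forms $w_j$ are pairwise non-proportional. The subspace $\mathcal A+i\mathcal A\subset L$ has singular values $|w_j(z)|$, for $z\in\mathbb C^d$. By (8), these functions span a space of dimension at most $d$ on some open set.

They are, however, linearly independent there. Indeed, they are real-analytic on the connected complement of their kernels, and each fails to be differentiable exactly on its own kernel. So there are exactly $d$ forms. Every $U_j$ then lies in $\mathcal A$, and $MM^*M\in L$. Density completes the proof. □

**Remarks**

1. The subspaces in Theorem 4 are the finite-dimensional $J^*$-algebras of Harris [7].

2. Over the reals, the same condition is sufficient but not necessary. The realizations of types II–VI in Sect. 3, apart from small cases that reduce to type I, are exact without being stable under $M\mapsto MM^TM$. By Theorem 3 they do not inherit formula (1). Thus Fazel's theorem can hold on a subspace where the formula for the convex hull of the matrices of bounded rank fails.
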